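# Global Complexity of Noisy Mirror Descent with Exact Penalty beyond Variational Coherence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper studies how many stochastic gradients an exact penalty mirror descent method needs to find a global solution of a nonconvex program. Variational coherence guarantees convergence, but it gives no iteration bound and excludes spurious stationary points and separated minimizers. It also forces equality constraints to be flat. The paper shows that Gaussian noise in the dual variable removes these restrictions. For an arbitrary Lipschitz function, a random iterate avoids every set which can be moved downhill without being compressed too much. Consequently, the method globally solves problems which are coherent only towards the nearest minimizer, or only along an unknown vector field on a curved feasible set. The number of iterations is polynomial unless the objective has long plateaus. In particular, coherent problems with polynomial objectives of fixed degree are solved in polynomial time. The dependence on the plateau length and on the degree is optimal up to a constant factor in the exponent.

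## 1 Introduction

A problem is variationally coherent if its objective decreases along every segment leading to a solution. Zhou et al. [2] proved that stochastic mirror descent (SMD) converges almost surely on such problems. Jastrzębski and Pytlak [1] extended the notion to exact penalty functions, in order to treat general equality and inequality constraints.

Two questions remain. The first is how long the method takes. The proofs in [1, 2] use a lower bound on the slope in the direction of the solution, which is obtained by compactness and can be arbitrarily small even for a quartic in one variable. The second is what can be said about nonlinear equalities. Proposition 4 below shows that the penalty function cannot be coherent for all large parameters unless the feasible set lies in its own tangent space.

The paper answers both questions for the Euclidean SMD scheme with added noise and one gradient sample per iteration.

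* Theorem 6 holds for every Lipschitz function. If a set can be moved downhill while its volume shrinks by at most $e^{H}$, then a random iterate avoids it after a number of steps polynomial in $e^H$ and the problem data. The algorithm does not know the set or the motion.
* Theorem 9 bounds the time to reach a global minimum when the objective is merely nonincreasing towards the nearest minimizer. Degenerate stationary points and disconnected solution sets are allowed.
* Theorem 12 gives global optimality on curved feasible sets, with a penalty parameter independent of the accuracy. The penalty function need not be coherent.
* For coherent polynomials of fixed degree $D$ in $n$ variables the cost is $n^{O(D)}$. Theorems 14 and 15 give the corresponding lower bounds for all algorithms.

Rates for coherent functions are known under quantitative conditions such as quasar-convexity [3], the aiming condition [4] or strong star quasiconvexity [5]. Cutting plane methods minimize star-convex [6] and quasar-convex [7] functions in polynomial time. All these conditions rule out non-optimal stationary points. Without such a condition, exponentially many queries may be necessary [7, Proposition 6.10].

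Global bounds for Langevin algorithms usually involve a Poincaré or log-Sobolev constant [8, 9, 10]. With separated minimizers these constants are exponential in the inverse temperature. The closest earlier work is that of Zhang, Liang and Charikar [11]. They bound hitting times by a restricted Cheeger constant, which they estimate through a pointwise inequality for a vector field. Here the decrease is required only at the end of a path, and this is what allows plateaus to be crossed. The use of Fisher information as a stationarity measure is taken from [12]. Lemma 8 is a continuous form of the path method of [13], and its volume hypothesis is modelled on the measure contraction property [14].

Throughout, $|\cdot|$ is the Euclidean norm, $\Pi$ is the projection onto $\mathcal X$, and $P^\circ(x;v)$ is Clarke's generalized directional derivative. The letter $C$ denotes absolute constants, which may change from line to line.

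## 2 Problem Setup

The problem **(C)** is
$$
\text{minimize } f(x)=\mathbb E[F(x;\omega)]\ \text{ over } x\in\mathcal X\quad\text{subject to } h(x)=0,\ \ g(x)\le 0 .
$$
Its feasible set $\mathcal G$ is nonempty and its optimal value is $\bar f$. The set $\mathcal X\subset\mathbb R^n$ is compact and convex. It is scaled to have diameter at most $1$, and it contains a ball of radius $r_0$. Put
$$
M(x)=|(g(x)_+,h(x))|,\qquad P_p=f+pM .
$$
All functions are defined near $\mathcal X$, and for some $L\ge1$ the following hold.

**(A1)** $f$ is continuously differentiable. At every $x\in\mathcal X$ one can sample $\nabla F(x;\omega)$, with mean $\nabla f(x)$ and $\mathbb E|\nabla F(x;\omega)|^2\le L^2$.

**(A2)** The Jacobian of $(g,h)$ is bounded by $L$ and is $L$-Lipschitz on $\mathcal X$, in the operator norm.

Then $M\le L$ on $\mathcal X$, and $M$ is continuously differentiable outside $\mathcal G$ with $|\nabla M|\le L$. The function $q=M^2/2$ has a $2L^2$-Lipschitz gradient.

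The algorithm is analyzed for a general function $P$ with a normalized oracle.

**(O)** $P$ is Lipschitz near $\mathcal X$. At every $x\in\mathcal X$ one can sample $G(x;\omega)$ with $\mathbb E|G(x;\omega)|^2\le1$, and $\mathbb E\,G(x;\omega)=\nabla P(x)$ for almost every $x\in\mathcal X$.

Such a $P$ is $1$-Lipschitz on $\mathcal X$. For $p\ge1$, the function $P=P_p/(2pL)$ satisfies (O) with $G=(\nabla F+p\nabla M)/(2pL)$, where $\nabla M$ is set to zero on $\mathcal G$.

### 2.1 Constraint Qualification

**Definition 1 (CQ).** There is $\sigma\in(0,L]$ such that for every $x\in\mathcal X\setminus\mathcal G$ some $z\in\mathcal X$ satisfies $\langle\nabla M(x),z-x\rangle\le-\sigma$. We write $Q=L/\sigma$.

This follows by compactness from the inequalities in Lemma 2 of [1].

### 2.2 Variational coherence

**Definition 2 (Coherence towards a set).** Let $\mathcal X^*$ be a nonempty closed set of minimizers of $P$ on $\mathcal X$. The function $P$ is *coherent towards* $\mathcal X^*$ if
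$$P^\circ(x;\bar x-x)\le0$$
for every $x\in\mathcal X$ and every point $\bar x\in\mathcal X^*$ nearest to $x$. It satisfies the *plateau condition* $(\varepsilon,\lambda,\Delta)$, with $0<\lambda<1$ and $0<\Delta\le1$, if for all such pairs
$$
P(x)>\min_{\mathcal X}P+\varepsilon\quad\Longrightarrow\quad P(x+\lambda(\bar x-x))\le P(x)-\Delta .
$$

Coherence and weak coherence in the sense of [1] both imply the first property. No strict inequality is required, and $\mathcal X^*$ need not be convex. The plateau condition says that nearly flat stretches have relative length at most $\lambda$.

For constrained problems the solution $\bar x$ is replaced by a moving target.

**Definition 3 (Coherence along a field).** The problem (C) is *coherent along* an $\ell$-Lipschitz map $S:\mathcal X\to\mathcal X$ if, for some $\Lambda\ge0$,
$$
\langle\nabla f(x),S(x)-x\rangle\le0\ \ \text{on }\mathcal G,\qquad
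\langle\nabla M(x),S(x)-x\rangle\le\Lambda M(x)\ \ \text{on }\mathcal X\setminus\mathcal G. \tag{1}
$$

The objective is restricted only at feasible points. If $g$ is convex and $h$ is affine, the second inequality holds with $\Lambda=0$ for any constant feasible $S$. The next proposition shows that the setting of [1] is a special case, and a narrow one.

**Proposition 4.** Let $\bar x\in\mathcal G$, and let $P_p^\circ(x;\bar x-x)\le0$ for all $x\in\mathcal X$ and all large $p$. Then (1) holds with $S\equiv\bar x$ and $\Lambda=0$, and $\mathcal G\subset\bar x+\ker\nabla h(\bar x)$.

*Proof.* Dividing by $p$ and letting $p\to\infty$ gives $\langle\nabla M(x),\bar x-x\rangle\le0$ outside $\mathcal G$. Hence $q$ is nonincreasing on segments directed to $\bar x$, so the segment from any $x\in\mathcal G$ to $\bar x$ is feasible. On this segment $P_p=f$, which gives the first inequality in (1). Also $h$ vanishes on it, and differentiation at $\bar x$ gives $\nabla h(\bar x)(x-\bar x)=0$. ∎

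### 2.3 The mirror descent algorithm

Let $\eta(w)=(w-\Pi w)/|w-\Pi w|$ for $w\notin\mathcal X$, and let $\eta(w)=0$ on $\mathcal X$.

**Algorithm 1 (Noisy SMD).** Choose $Y_0\in\mathcal X$, an integer $\Gamma\ge\max\{2,n,1/r_0\}$ and a temperature $T\in[1/\Gamma,1]$. Set
$$K=\Gamma^{5},\qquad r=\Gamma^{-8},\qquad\gamma=\Gamma^{-105},\qquad N=\Gamma^{144}.$$
For $k=0,\dots,N-1$, draw independent standard Gaussian vectors $\xi_k,\xi_k'$ and a fresh sample $\omega_k$, and compute
$$
W_k=Y_k+r\xi_k',\qquad X_k=\Pi(W_k),
$$
$$
Y_{k+1}=Y_k-\gamma\big(G(X_k;\omega_k)+K\eta(W_k)\big)+\sqrt{2\gamma T}\,\xi_k .
$$
Return $X_J$, where $J$ is independent and uniform on $\{0,\dots,N-1\}$.

This is lazy SMD with the Euclidean mirror map and three additions. The vector $r\xi_k'$ provides the usual randomized smoothing. The term $K\eta$ pulls the dual variable back to $\mathcal X$, in place of the dual reset of [1]. The last term is the Langevin noise. The exponents were chosen to keep the proof short and are not a practical recommendation. What matters is that $N$ is a fixed power of $\Gamma$.

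## 3 Convergence Analysis

**Definition 5 (Transport).** Let $A\subset\mathbb R^n$ be a Borel set, and let $H\ge0$, $V\ge1$, $b\ge0$, $\Delta\in\mathbb R$. An *$(H,V,b,\Delta)$-transport of $A$ for $P$* is a Borel map $(t,x)\mapsto\Phi_t(x)\in\mathcal X$ on $[0,1]\times A$ such that:

1. $\Phi_0(x)=x$, and $t\mapsto\Phi_t(x)$ is $V$-Lipschitz;
2. $\operatorname{vol}\{x\in A:\Phi_t(x)\in B\}\le e^H\operatorname{vol}(B)$ for all $t$ and all Borel sets $B$;
3. $P(\Phi_t(x))\le P(x)+b$ for all $t$, and $P(\Phi_1(x))\le P(x)-\Delta$.

Condition 2 holds whenever $|\Phi_t(x)-\Phi_t(y)|\ge e^{-H/n}|x-y|$, since the inverse map is then Lipschitz with constant $e^{H/n}$.

**Theorem 6 (Escape from transportable sets).** Assume (O). If $A\subset\mathcal X$ has an $(H,V,b,\Delta)$-transport for $P$, then the output of Algorithm 1 satisfies
$$
\mathbb P(X_J\in A)\le C\Big(e^{H-\Delta/T}+\frac{V^2e^{H+b/T}}{\Gamma}\Big).
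$$

The proof rests on two lemmas. For a smooth positive probability density $\nu$ and a smooth function $U$, put
$$
I(\nu,U)=\int\big|\nabla\log\nu+\nabla U/T\big|^2\,\nu\,dx .
$$
Let
$$
\bar P(w)=P(\Pi w)+K\operatorname{dist}(w,\mathcal X),\qquad U(y)=\mathbb E\,\bar P(y+r\xi),
$$
where $\xi$ is standard Gaussian. Both functions are $2K$-Lipschitz.

**Lemma 7 (Approximate stationarity).** Under (O), $\mathbb P(W_J\notin\mathcal X)\le C\Gamma^{-3}$. Moreover, there is a random vector $Z$, independent of the algorithm, with $\mathbb E|Z|\le2\Gamma^{-15}$, such that $Y_J+Z$ has a smooth positive density $\nu$ with $I(\nu,U)\le C/\Gamma$.

The proof is given in Appendix A. It makes no claim that $\nu$ is close to the Gibbs measure.

**Lemma 8 (Transport inequality).** Let $\nu$ be a smooth positive probability density and let $U$ be any smooth function. If $A$ has an $(H,V,b,\Delta)$-transport for $U$, then
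$$
\int_A\nu\,dx\le2e^{H-\Delta/T}+\tfrac12V^2e^{H+b/T}I(\nu,U).
$$

*Proof.* Put $u=(\nu e^{U/T})^{1/2}$. Then $u^2e^{-U/T}=\nu$ and $\int|\nabla u|^2e^{-U/T}dx=I(\nu,U)/4$. For $x\in A$, condition 1 and the Cauchy–Schwarz inequality give
$$
u(x)^2\le2u(\Phi_1x)^2+2V^2\int_0^1|\nabla u(\Phi_tx)|^2dt .
$$
Multiply by $e^{-U(x)/T}$ and use condition 3:
$$
\nu(x)\le2e^{-\Delta/T}\nu(\Phi_1x)+2V^2e^{b/T}\int_0^1\big(|\nabla u|^2e^{-U/T}\big)(\Phi_tx)\,dt .
$$
By condition 2, $\int_A\varphi(\Phi_tx)\,dx\le e^H\int\varphi\,dx$ for every Borel $\varphi\ge0$. Integration over $A$ completes the proof. ∎

*Proof of Theorem 6.* We have $\mathbb P(X_J\in A)\le\mathbb P(W_J\notin\mathcal X)+\mathbb P(W_J\in A)$, and the first term is at most $C\Gamma^{-3}$. Shifting $r\xi_J'$ by a vector $z$ changes its law by at most $|z|/r$ in total variation. Therefore
$$
\mathbb P(W_J\in A)\le\mathbb P(Y_J+Z+r\xi'_J\in A)+2\Gamma^{-7}.
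$$
By Markov's inequality, $K|r\xi_J'|>T$ with probability at most $Kr\sqrt n/T\le1/\Gamma$.

Now fix $z$ with $K|z|\le T$. The vector $Y_J+Z+z$ has density $\nu_z=\nu(\cdot-z)$. With $U_z=U(\cdot-z)$ we have $I(\nu_z,U_z)=I(\nu,U)\le C/\Gamma$. On $\mathcal X$,
$$
|U_z-P|\le2K(|z|+r\sqrt n)\le4T .
$$
Hence $\Phi$ is an $(H,V,b+8T,\Delta-8T)$-transport for $U_z$. Apply Lemma 8 and average over $z=r\xi'_J$, which is independent of $Y_J+Z$. ∎

For a coherent function, the transport is the motion towards the nearest minimizer.

**Theorem 9 (Global convergence).** Assume (O). Let $P$ be coherent towards $\mathcal X^*$ and satisfy the plateau condition $(\varepsilon,\lambda,\Delta)$. Then Algorithm 1 with $T=1/\Gamma$ satisfies
$$
\mathbb P\Big(P(X_J)>\min_{\mathcal X}P+\varepsilon\Big)\le\frac{C\,(1-\lambda)^{-n}}{\Delta\,\Gamma}.
$$

*Proof.* Let $\pi(x)$ be a Borel selection of nearest points in $\mathcal X^*$, and put $x_t=x+t(\pi(x)-x)$. The point $\pi(x)$ is also nearest to $x_t$. So for $t<1$ the upper right derivative of the Lipschitz function $t\mapsto P(x_t)$ is at most $P^\circ(x_t;\pi(x)-x_t)/(1-t)\le0$. This function is therefore nonincreasing.

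Adding $|x-\pi(x)|^2\le|x-\pi(y)|^2$ and $|y-\pi(y)|^2\le|y-\pi(x)|^2$ gives $\langle\pi(x)-\pi(y),x-y\rangle\ge0$. Consequently
$$|x_t-y_t|\ge(1-t)|x-y|,$$
even though $\pi$ may be discontinuous. Thus $\Phi_t(x)=x_{t\lambda}$ is an $(H,1,0,\Delta)$-transport of $A=\{P>\min P+\varepsilon\}$, with $e^H=(1-\lambda)^{-n}$. Apply Theorem 6 and the inequality $e^{-\Delta\Gamma}\le1/(\Delta\Gamma)$. ∎

The algorithm does not use $\varepsilon,\lambda,\Delta$, so one run satisfies the bound for every valid triple. The triple $(\varepsilon,1-\varepsilon/2,\varepsilon/2)$ is always valid for $\varepsilon\le1$. By the Borel–Cantelli lemma, the values returned for $\Gamma=2^j$ converge almost surely to the minimum on every problem which is coherent towards a set.

**Corollary 10 (Polynomials).** Assume (O). If $P$ is a polynomial of degree at most $D$ which is coherent towards some set, then for $T=1/\Gamma$ and $0<\varepsilon\le1$
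$$
\mathbb P\Big(P(X_J)>\min_{\mathcal X}P+\varepsilon\Big)\le\frac{C\,(8n)^D}{\varepsilon\,\Gamma}.
$$

*Proof.* By Chebyshev's extremal property [15], a polynomial $\varphi$ of degree at most $D$ satisfies $|\varphi(1)|\le(4/\lambda)^D\max_{[0,\lambda]}|\varphi|$. Applied to the nondecreasing polynomial $\varphi(t)=P(x)-P(x_t)$, this gives
$$
P(x)-P(x_\lambda)\ge(\lambda/4)^D\big(P(x)-P(x_1)\big). \tag{2}
$$
Take $\lambda=1/(2n)$. Then $(1-\lambda)^{-n}\le2$, and the plateau condition holds with $\Delta=\varepsilon(8n)^{-D}$. ∎

## 4 Finite penalty parameter on a curved feasible set

In [1] the constraint qualification makes the penalty exact, and coherence of $P_p$ drives the convergence. Here Theorem 6 is applied twice. One transport confines the iterates to a thin neighborhood of $\mathcal G$, and a second one moves this neighborhood along $\mathcal G$.

Let $S:\mathcal X\to\mathcal X$ be $\ell$-Lipschitz, and let $\Phi_t$ be the flow of $\dot x=S(x)-x$. The flow stays in $\mathcal X$, because variation of constants writes $\Phi_t(x)$ as an average of $x$ and values of $S$. Its speed is at most $1$, and Gronwall's inequality gives
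$$
e^{-(1+\ell)t}|x-y|\le|\Phi_tx-\Phi_ty|\le e^{\ell t}|x-y| . \tag{3}
$$
Hence for $\tau\le1$ the map $\Phi_{t\tau}$ satisfies conditions 1 and 2 of Definition 5 with $V=1$ and $H=n(1+\ell)\tau$.

Under (1) we have $\dot q\le2\Lambda q$, so
$$
M(\Phi_tx)\le e^{\Lambda t}M(x). \tag{4}
$$
In particular $\mathcal G$ is invariant, and $f$ is nonincreasing along the flow in $\mathcal G$.

**Lemma 11 (Restoring feasibility).** Assume (A2) and (CQ). The map $S_0(x)=\Pi(x-\alpha\nabla q(x))$, with $\alpha=1/(2L^2)$, is $2$-Lipschitz and fixes $\mathcal G$. Along its flow, outside $\mathcal G$,
$$
\dot M\le-\frac\sigma2|\dot x|\le-\frac{M}{8Q^2}.
$$
Consequently $\operatorname{dist}(x,\mathcal G)\le2M(x)/\sigma$ on $\mathcal X$.

*Proof.* The first claims follow from the properties of $q$. Put $w=S_0(x)-x$. The projection inequality states that
$$\alpha\langle\nabla q,x+w-z\rangle\le\langle w,z-x-w\rangle\qquad\text{for all }z\in\mathcal X.$$
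The choice $z=x$ gives $\alpha M\langle\nabla M,w\rangle\le-|w|^2$. The choice of $z$ from (CQ), together with $\alpha|\nabla q|\le1/2$, gives $\alpha M\sigma\le2|w|$. Hence
$$
\dot M\le-\frac{|w|^2}{\alpha M}\le-\frac\sigma2|w|\le-\frac{\alpha\sigma^2}4M=-\frac M{8Q^2}.
$$
The trajectory from $x$ thus has length at most $2M(x)/\sigma$ and converges to a feasible point. ∎

For equality constraints, Definition 3 therefore concerns only the feasible set. Suppose that $g$ is absent and that an $\ell$-Lipschitz map $S:\mathcal G\to\mathcal X$ satisfies $\nabla h(x)(S(x)-x)=0$ on $\mathcal G$. Extend $S$ by Kirszbraun's theorem and project onto $\mathcal X$. The map $\nabla h(x)(S(x)-x)$ is $L(2+\ell)$-Lipschitz. By Lemma 11, the second inequality in (1) holds with $\Lambda=2Q(2+\ell)$.

**Theorem 12 (Global convergence with constraints).** Assume (A1), (A2) and (CQ), and let (C) be coherent along $S$. Let $0<\tau\le1/(1+\ell+\Lambda)$ and $\varepsilon,\Delta\in(0,L]$ be such that
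$$
f(\Phi_\tau x)\le f(x)-\Delta\qquad\text{for all }x\in\mathcal G\text{ with }f(x)>\bar f+\varepsilon . \tag{5}
$$
Apply Algorithm 1 to $P=P_p/(2pL)$ with $T=1/\Gamma$, where
$$
p\ge4Q^3n,\qquad
\Gamma\ge\frac{C\,pL\,e^{\mathcal H}}{r_0\min\{\varepsilon,\Delta\}},\qquad
\mathcal H=n\tau\,(1+\ell+C_1Q^2\Lambda),
$$
and $C,C_1$ are sufficiently large absolute constants. Then with probability at least $3/4$,
$$
f(X_J)\le\bar f+2\varepsilon,\qquad\operatorname{dist}(X_J,\mathcal G)\le\varepsilon/L .
$$

*Proof.* Put $m=C_1LQ^2n/\Gamma$ and $d=2m/\sigma$. Then $d\le C_1p/(2\Gamma)\le\varepsilon/L$.

*Step 1: feasibility.* Along the flow of $S_0$, Lemma 11 gives
$$\dot P_p\le L|\dot x|+p\dot M\le(p-2Q)\dot M\le\tfrac p2\dot M.$$
So $P$ is nonincreasing, and in time $1/n$ it decreases by at least
$$
\frac{M(x)}{4L}\Big(1-e^{-1/(8Q^2n)}\Big)\ge\frac{M(x)}{64LQ^2n}.
$$
Thus $A_1=\{M>m\}$ has a $(3,1,0,C_1T/64)$-transport. By Theorem 6, $\mathbb P(X_J\in A_1)\le1/8$ when $C_1$ and $\Gamma$ are large enough. Points outside $A_1$ are within distance $d$ of $\mathcal G$.

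*Step 2: optimality.* Let $A_2=\{M\le m,\ f>\bar f+2\varepsilon\}$. For $x\in A_2$ let $\hat x$ be a nearest feasible point. Then $|x-\hat x|\le d$ and $f(\hat x)>\bar f+\varepsilon$. For $t\le\tau$, the bounds (3) and (4) give
$$
f(\Phi_tx)-f(x)\le f(\Phi_t\hat x)-f(\hat x)+4Ld,\qquad M(\Phi_tx)-M(x)\le2\Lambda\tau m .
$$
Therefore
$$
P(\Phi_tx)-P(x)\le\frac{f(\Phi_t\hat x)-f(\hat x)}{2pL}+b,\qquad
b=\frac{2d}p+\frac{\Lambda\tau m}L\le C_1T\,(1+Q^2\Lambda\tau n).
$$
The fraction is nonpositive for all $t\le\tau$. By (5) it is at most $-\Delta/(2pL)$ at $t=\tau$. So $A_2$ has an $(H,1,b,\Delta/(2pL)-b)$-transport with $H=n(1+\ell)\tau$, and $H+b/T\le\mathcal H+C_1$. Theorem 6 yields
$$
\mathbb P(X_J\in A_2)\le Ce^{\mathcal H}\Big(e^{-\Gamma\Delta/(2pL)}+\frac1\Gamma\Big)\le\frac18 .
$$
Outside $A_1\cup A_2$ both conclusions hold. ∎

**Corollary 13.** Assume (A1), (A2) and (CQ), and let $f$ be a polynomial of degree at most $D$. Let (1) hold with a constant map $S$ and $\Lambda=0$, as it does in the setting of Proposition 4. For $p\ge4Q^3n$ and $\varepsilon\in(0,L]$, the conclusion of Theorem 12 holds with
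$$
N=\Big(\frac{pL\,(8n)^D}{r_0\,\varepsilon}\Big)^{O(1)}
$$
stochastic gradients.

*Proof.* If $S\equiv\bar x$, then $\Phi_tx=\bar x+e^{-t}(x-\bar x)$. Letting $t\to\infty$ shows that $\bar x$ solves (C). Take $\tau=1/n$, so that $\mathcal H=1$ and $1-e^{-\tau}\ge1/(2n)$. Inequality (2), applied to $f$ on feasible segments, gives (5) with $\Delta=\varepsilon(8n)^{-D}$. ∎

The threshold for $p$ need not be known. With $p=\sqrt\Gamma$, both requirements of Theorem 12 hold as soon as $\Gamma$ exceeds a fixed power of the same quantities. The algorithm then uses only $L$ and $r_0$.

## 5 Examples and Lower Bounds

The examples are written before $\mathcal X$ and $P$ are rescaled.

### 5.1 Stationary points and separated minimizers

Let $P'(x)=x((x-1)^2+a)$ on $[0,2]$. For $a>0$ this quartic is coherent in the strict sense of [1]. Yet SMD with exact gradients, started at $x=1$, moves arbitrarily slowly as $a\to0$, and it never moves when $a=0$. The bound of Corollary 10 is uniform in $a\in[0,1]$.

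The quantization loss $\sum_i(x_i^2-1)^2$ on $[-2,2]^n$ is coherent towards its $2^n$ isolated minimizers. It is not coherent towards any single one of them.

### 5.2 A nonlinear equality constraint

Let $\mathcal X=\{|x|\le2,\ x_n\ge1/2\}$ and $h(x)=|x|^2-1$, with $n\ge2$. The feasible set is a spherical cap, so Proposition 4 shows that $P_p$ cannot be coherent for all large $p$. The condition (CQ) holds, with $z=2x$ if $|x|<1$ and $z=e_n/2$ if $|x|>1$.

Take $u\in\mathcal G$, an odd $D\ge3$ and $f(x)=-\langle u,x\rangle^D$. Every feasible point orthogonal to $u$ is a non-optimal KKT point. The map
$$S(x)=x+\tfrac12(u-\langle u,x\rangle x)$$
sends $\mathcal G$ into $\mathcal X$, and $S(x)-x$ is tangent to the sphere.

Along the flow, $s=\langle u,x\rangle\ge-1/2$ satisfies $\dot s=(1-s^2)/2\ge(1-s)/4$. If $f(x)>\bar f+\varepsilon$, then $1-s>\varepsilon/D$, so $s$ increases by at least $\varepsilon\tau/(8D)$ in time $\tau\le1$. Hence (5) holds with $\Delta=(\varepsilon\tau/(16D))^D$. For fixed $D$, Theorem 12 with $\tau$ of order $1/n$ gives a bound polynomial in $n$ and $1/\varepsilon$.

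### 5.3 The dependence on the plateau length

The next construction refines the hidden well of [7, Proposition 6.10].

**Theorem 14.** Let $5/n\le\lambda\le1/2$. There are a polytope $\mathcal X$, numbers $\varepsilon,r_0\ge n^{-C}$ and a family of smooth $1$-Lipschitz functions, each coherent towards a point and satisfying the plateau condition $(\varepsilon,\lambda,\varepsilon)$, with the following property. A randomized algorithm which observes values and all derivatives at points of $\mathcal X$, and which finds an $\varepsilon$-minimizer of each function with probability $1/2$, needs at least $2^{\lambda n/5-2}-1$ queries.

*Proof.* Let $m=\lceil4/\lambda\rceil$ and $k=\lfloor n/m\rfloor\ge\lambda n/5-1$. Let $\mathcal X$ be the product of $k$ simplices $\{y\in\mathbb R^m_+:\sum_jy_j\le1\}$ and a unit cube of dimension $n-km$. Fix a smooth nondecreasing function $\chi$ equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[1,\infty)$. For $i\in\{1,\dots,m\}^k$ put
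$$
P_i(x)=-\prod_{l=1}^k\chi(x_{l,i_l}/\lambda).
$$
Let $\bar x$ be a vertex with $\bar x_{l,i_l}=1$ for all $l$. On a segment directed to $\bar x$, each coordinate $x_{l,i_l}$ is nondecreasing, and it is at least $\lambda$ after the fraction $\lambda$ of the segment. So $P_i$ is coherent towards $\{\bar x\}$ and satisfies the plateau condition $(1/2,\lambda,1/2)$. Its Lipschitz constant, the diameter and the inverse inradius are at most $n^C$, and rescaling gives the stated normalization.

Choose $i$ uniformly. In each simplex at most $2/\lambda\le m/2$ coordinates of a point are at least $\lambda/2$. Hence a fixed point of $\mathcal X$ lies in the support of $P_i$ with probability at most $2^{-k}$. Until a query meets the support, the algorithm runs as it would on the zero function. A successful output must also lie in the support. So $N$ queries succeed with probability at most $(N+1)2^{-k}$. ∎

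On this class Theorem 9 gives $N\le(ne^{\lambda n})^{C}$. Noisy SMD is thus within a fixed polynomial of the best algorithm, and it runs in polynomial time in the entire range where this is possible, namely $\lambda=O(\log n/n)$.

### 5.4 The dependence on the degree

The following argument is standard for polynomial bandits; compare [16].

**Theorem 15.** Let $n\ge8$ and let $D\ge3$ be odd. On the unit ball, the polynomials $P_u(x)=-\langle u,x\rangle^D$, $|u|=1$, are coherent towards $\{u\}$. Suppose that a query returns $\nabla P_u(x)+n^{-1/2}\xi$, with $\xi$ standard Gaussian. An algorithm which finds a $1/2$-minimizer of each $P_u$ with probability $3/4$ needs
$$N\ge\frac{1}{nD^2}\Big(\frac n{2D}\Big)^{D-1}$$
queries.

*Proof.* Coherence follows from $\langle\nabla P_u(x),u-x\rangle=-D\langle u,x\rangle^{D-1}(1-\langle u,x\rangle)\le0$. Let $u$ be uniform on the sphere, and let $\mathbb P_0$ be the law of a run on the zero function. For $|x|\le1$ we have $\mathbb E_u\langle u,x\rangle^{2D-2}\le(2D/n)^{D-1}$. The chain rule for relative entropy gives
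$$
\mathbb E_u\,\mathrm{KL}(\mathbb P_0\|\mathbb P_u)\le\tfrac12NnD^2(2D/n)^{D-1}.
$$
Success requires $\langle u,\hat x\rangle^2\ge1/2$ for the output $\hat x$. Under $\mathbb P_0$ this has probability at most $2/n\le1/4$. The average total variation distance is therefore at least $1/2$. By Pinsker's inequality the average relative entropy is at least $1/2$. ∎

Together with Corollary 10, this shows that for large $n$ the stochastic complexity of coherent polynomials of degree $D$ is $n^{\Theta(D)}$.

## 6 Summary

With noise in the dual variable, global convergence of the exact penalty method no longer depends on a slope towards a fixed solution. It is enough that the non-optimal points can be moved downhill, and the cost is governed by the volume lost in this motion. This covers non-strict coherence, nonconvex solution sets and curved constraints, with a penalty parameter independent of the accuracy.

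The results have limitations. The polynomial has a very high degree, and the guarantee concerns a random iterate and the Euclidean mirror map. The constraints are evaluated exactly. For a nonconstant field, condition (5) has to be verified for the problem at hand. The optimal constants in the exponents remain open.

## Appendix A. Proof of Lemma 7

Write $D_k=G(X_k;\omega_k)+K\eta(W_k)$, so that $\mathbb E|D_k|^2\le4K^2$. Let $x^\circ$ be the center of a ball of radius $r_0$ contained in $\mathcal X$, and let $\rho(w)=\operatorname{dist}(w,\mathcal X)$. Recall that $n$, $1/r_0$ and $1/T$ are at most $\Gamma$, and that $N\gamma=\Gamma^{39}$.

*Step 1: time spent outside $\mathcal X$.* For $w\notin\mathcal X$, the projection inequality tested at $x^\circ+r_0\eta(w)$ gives $\langle\eta(w),w-x^\circ\rangle\ge\rho(w)+r_0$. Also $|w-x^\circ|\le1+\rho(w)$ for all $w$. Since $Y_k=W_k-r\xi_k'$,
$$
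\mathbb E\langle D_k,Y_k-x^\circ\rangle\ge Kr_0\,\mathbb P(W_k\notin\mathcal X)+(K-1)\,\mathbb E\rho(W_k)-1-2Kr\sqrt n .
$$
Put $a_k=\mathbb E|Y_k-x^\circ|^2$. As $Kr\sqrt n\le1$ and $\gamma K^2\le1$, expanding the square gives
$$
a_{k+1}\le a_k-2\gamma Kr_0\,\mathbb P(W_k\notin\mathcal X)+C\gamma n .
$$
Summation, with $a_0\le1$, yields
$$
\mathbb P(W_J\notin\mathcal X)\le\frac{Cn}{Kr_0}\le C\Gamma^{-3},\qquad
\mathbb E|Y_N-Y_0|\le C\sqrt{nN\gamma}. \tag{6}
$$

*Step 2: a smoothing kernel.* Let $s=\Gamma^{-16}$, and let $Z$ be independent of the algorithm with density
$$\kappa(z)\propto\exp\Big(-\sqrt{1+|z|^2/s^2}\Big).$$
For unit vectors $e,e'$ we have $|\partial_e\kappa|\le\kappa/s$ and $|\partial_e\partial_{e'}\kappa|\le2\kappa/s^2$.

To bound the moments, take $s=1$ and put $\langle z\rangle=\sqrt{1+|z|^2}$. The identity $\int\operatorname{div}(z\langle z\rangle\kappa)\,dz=0$ gives $\mathbb E|Z|^2\le(n+1)\mathbb E\langle Z\rangle$, hence $(\mathbb E|Z|^2)^{1/2}\le n+2$. After scaling,
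$$
(\mathbb E|Z|^2)^{1/2}\le(n+2)s\le2\Gamma^{-15}.
$$
The density $\nu$ of $Y_J+Z$ is a mixture of translates of $\kappa$. It is therefore smooth and positive, with $|\nabla\log\nu|\le1/s$ and $\|\nabla^2\log\nu\|\le3/s^2$.

*Step 3: the drift.* Let $\beta(y)=\mathbb E[D_k\mid Y_k=y]$, which does not depend on $k$. We have $\nabla U(y)=\mathbb E\nabla\bar P(y+r\xi)$. For almost every $w\in\mathcal X$, $\nabla\bar P(w)=\mathbb E\,G(w;\omega)$. For almost every $w\notin\mathcal X$, both $\nabla\bar P(w)$ and $\mathbb E\,G(\Pi w;\omega)+K\eta(w)$ are within distance $1$ of $K\eta(w)$. Hence
$$|\beta(y)-\nabla U(y)|\le2\,\mathbb P(y+r\xi\notin\mathcal X).$$
Gaussian smoothing gives $\|\nabla^2U\|\le2K/r=2\Gamma^{13}$. Together with (6) and Step 2,
$$
\mathbb E|\beta(Y_J)-\nabla U(Y_J+Z)|^2\le C\Gamma^{-3}+C\Gamma^{26}\Gamma^{-30}\le C\Gamma^{-3}. \tag{7}
$$

*Step 4: a test function.* Define the deterministic functions
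$$
\psi=T\log\nu+U,\qquad\phi(y)=\mathbb E\,\psi(y+Z).
$$
Then $|\nabla\psi|\le1/s+2K\le3\Gamma^{16}$. Placing the higher derivatives on $\kappa$ gives
$$
|\nabla\phi|\le3\Gamma^{16},\qquad\|\nabla^2\phi\|\le3\Gamma^{32},\qquad\|\nabla^3\phi\|\le6\Gamma^{48}.
$$
Put $Y_k'=Y_k-\gamma D_k$. Apply Taylor's formula from $Y_k$ to $Y_k'$, and then from $Y_k'$ to $Y_{k+1}$:
$$
\mathbb E\phi(Y_k')\le\mathbb E\phi(Y_k)-\gamma\,\mathbb E\langle\beta(Y_k),\nabla\phi(Y_k)\rangle+C\gamma^2K^2\Gamma^{32},
$$
$$
\mathbb E\phi(Y_{k+1})\le\mathbb E\phi(Y_k')+\gamma T\,\mathbb E\operatorname{tr}\nabla^2\phi(Y_k')+C(\gamma n)^{3/2}\Gamma^{48}.
$$
Replacing $Y_k'$ by $Y_k$ in the trace costs at most $C\gamma^2nK\Gamma^{48}$. For $\gamma=\Gamma^{-105}$, each of the three remainders is at most $C\gamma\Gamma^{-3}$. Sum over $k$, divide by $N\gamma$ and use (6):
$$
\mathbb E\big[\langle\beta,\nabla\phi\rangle-T\operatorname{tr}\nabla^2\phi\big](Y_J)
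\le C\Gamma^{16}\sqrt{\frac n{N\gamma}}+C\Gamma^{-3}\le C\Gamma^{-3}. \tag{8}
$$

*Step 5: conclusion.* The first two derivatives of $\psi$ are bounded and $\nabla\nu$ is integrable. Integration by parts therefore gives
$$
\mathbb E\operatorname{tr}\nabla^2\phi(Y_J)=\int\nu\operatorname{tr}\nabla^2\psi\,dx=-\int\langle\nabla\psi,\nabla\log\nu\rangle\,\nu\,dx .
$$
So the left side of (8) equals
$$
\int|\nabla\psi|^2\nu\,dx+\mathbb E\big\langle\beta(Y_J)-\nabla U(Y_J+Z),\,\nabla\psi(Y_J+Z)\big\rangle .
$$
By (7) and Young's inequality, this is at least $\frac12\int|\nabla\psi|^2\nu\,dx-C\Gamma^{-3}$. Hence
$$
I(\nu,U)=T^{-2}\int|\nabla\psi|^2\nu\,dx\le C/\Gamma .\qquad∎
$$
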